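\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\St}{\mathcal{S}^{n,r}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\knorm}[1]{|\!|\!|#1|\!|\!|_k}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Proj}{Proj}

\title{Sharp Equivalence Results for Difference-of-Convex\\ and Sparse Models over Manifolds}
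\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The largest-$k$-norm and capped-$\ell_1$ penalties turn sparse optimization over a manifold into a difference-of-convex (DC) program. Jiang, Xu, Cai, and Liu proved that both penalties are exact on the sphere and left the case of general manifolds open. We show that exactness fails in general, but only in a controlled number of entries. On any compact manifold, for a large penalty parameter and most linear perturbations of the objective, the number of offending entries of a global minimizer is at most the codimension. This bound is attained. On the Stiefel manifold of $n\times r$ matrices no perturbation is needed. Above a dimension-free threshold, the offending entries of every local minimizer lie in at most $r(r+1)/2$ rows, and there are none if $r\le2$. Conversely, $(r-1)(r-2)/2$ such rows can occur at global minimizers for every value of the penalty parameter. The theorems for the sphere therefore extend precisely to $r\le 2$. For $r\ge6$ we construct an open set of sparse principal component analysis instances on which no finite parameter gives an exact model. Finally, we round any feasible point of the DC model to an orthonormal matrix with at most $k+r^2$ nonzeros without exceeding its penalized objective value.
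\end{abstract}

\noindent\textbf{Key words.} difference-of-convex optimization, exact penalty, sparse optimization, Stiefel manifold, sparse principal component analysis

\smallskip
\noindent\textbf{MSC codes.} 90C26, 90C30, 90C46

\section{Introduction}
This paper concerns the sparse models
\begin{equation}\label{eq:sparse}
\min_{x\in\M}\ \{f(x)\mid \|x\|_0\le k\}
\qquad\text{and}\qquad
\min_{x\in\M}\ f(x)+\sigma\|x\|_0,
\end{equation}
and the corresponding difference-of-convex (DC) models
\begin{equation}\label{eq:dc}
\min_{x\in\M}\ f(x)+\gamma\big(\|x\|_1-\knorm{x}\big)
\qquad\text{and}\qquad
\min_{x\in\M}\ f(x)+\sigma\sum_i\min\{\upsilon|x_i|,1\}.
\end{equation}
Here $\M$ is a compact smooth embedded submanifold of $\R^N$ without boundary, $\|x\|_0$ counts the nonzero entries of $x$, and $\knorm{x}$ is the sum of the $k$ largest numbers $|x_i|$. The parameters $\gamma,\sigma,\upsilon$ are positive. We call the left-hand pair of problems the \emph{constrained case} and the right-hand pair the \emph{regularized case}. In the regularized case we put $\gamma:=\sigma\upsilon$, so that $\gamma$ is always the slope with which a small entry is penalized. A statement that names neither case applies to both. Our standing assumption is the following.

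\begin{assumption}\label{ass}
(i) The function $f:\R^N\to\R$ is continuously differentiable, and for some $L_f\ge0$,
\begin{equation}\label{eq:descent}
f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\frac{L_f}{2}\|y-x\|^2\qquad\forall\,x,y\in\M.
\end{equation}
(ii) In the constrained case, $k\le N$ and the sparse model is feasible.
\end{assumption}

Jiang, Xu, Cai, and Liu \cite{JXCL} developed algorithms for \eqref{eq:dc}. They also proved that on the unit sphere, above explicit thresholds, \eqref{eq:sparse} and \eqref{eq:dc} have the same global minimizers, and every local minimizer of \eqref{eq:dc} is a local minimizer of \eqref{eq:sparse} \cite[Theorems 3.3 and 3.7]{JXCL}. They posed the extension to general manifolds as an open question. We answer it here.

\subsection{Motivating examples}
The first example explains why the question matters, and the second why the usual method does not settle it.

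\begin{example}\label{ex:spca}
Sparse principal component analysis (SPCA) with $r$ components is the instance
\[
\M=\St:=\{X\in\R^{n\times r}\mid X^\top X=I_r\},\qquad f(X)=-\tr(X^\top\Sigma X),
\]
where $\Sigma\succeq0$ is a covariance matrix. The experiments in \cite{JXCL} use $20\le r\le100$, whereas the equivalence theorems there cover $r=1$.
\end{example}

\begin{example}\label{ex:eb}
Exactness is usually derived from an error bound, which says that the distance to the sparse feasible set is at most a constant times $\|x\|_1-\knorm{x}$. Take $n=3$, $r=2$, $k=4$, and let the columns of $X$ be the normalizations of $(1,0,t)^\top$ and $(-t^2,1,t)^\top$ with small $t>0$. The residual is at most $t^2$. A $4$-sparse matrix within distance $t/2$ of $X$ has exactly one row in which both columns are nonzero, so its columns are not orthogonal. The error bound thus fails already for two columns.
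\end{example}

\subsection{Related works}
\paragraph{Exactness in Euclidean space.}
Equivalence results for the capped-$\ell_1$ penalty appear in \cite{LeThi,BianChen}, and for the largest-$k$-norm penalty in \cite{GTT}. The work \cite{YG} proves exactness of the latter at d-stationary points. For cardinality-constrained problems with general side constraints, \cite{PXXT} obtains local exact penalization under constraint qualifications.

\paragraph{Exactness on manifolds.}
Besides the sphere \cite{JXCL}, the largest-$k$-norm penalty is known to be exact on the manifold arising in K-means clustering, when the budget forces one nonzero per row \cite{XJZLS}. That proof uses a global error bound, as do the results for sign constraints on the Stiefel manifold \cite{JMWC,CHZ}. The closest geometric work is that of Chen and Huang \cite{CH}, who study the intersection of $\St$ with a fixed support in order to design Newton methods for the $\ell_1$ model. They show that transversality can fail for $r>1$, and that the intersection is clean for $r\le3$ but not automatically for $r\ge4$. Our main results assume no error bound, transversality, or clean intersection. Table~\ref{tab} gives a comparison.

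\paragraph{Sources of the techniques.}
Bounding the number of exceptional blocks by the number of coupling constraints is in the spirit of the Shapley--Folkman lemma \cite{AE,UB}. Those works concern convexified problems, whereas we treat minimizers of the nonconvex problem itself. Generic linear perturbations are a standard device \cite{DIL,UB}. Lemma~\ref{lem:mult} adapts the second-order conditions of Arutyunov \cite{Aru}, which bound the index of the Hessian of the Lagrangian without a constraint qualification. Its last part uses a rank-deficiency argument familiar from low-rank semidefinite programming \cite{JBAS}. Lemma~\ref{lem:complete} is a variant of the classical dilation of a contraction \cite{Halmos}. A different rounding for SPCA, to disjoint supports, is used in \cite{CP}.

\begin{table}[t]
\centering\footnotesize
\caption{Results in the constrained case. The defect is $\max\{\|x\|_0-k,0\}$, $L_f^0$ is a Lipschitz constant of $f$, and $K\le L_f+L_f^0$ is defined in \eqref{eq:K}.}\label{tab}
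\begin{tabular}{lllll}
\toprule
Source & Manifold & Points & Threshold for $\gamma$ & Defect\\
\midrule
\cite{JXCL} & sphere & critical points & $nL_f^0/k$ & $0$\\
\cite{XJZLS} & K-means, $k=n$ & global minimizers & grows with $n,r$ & $0$\\
Theorem \ref{thm:general} & any compact & global, generic $f$ & large & $\le$ codimension\\
Theorem \ref{thm:rows} & $\St$ & local minimizers & $2K$ & in $\le r(r+1)/2$ rows\\
Theorem \ref{thm:two} & $\St$, $r\le2$ & local minimizers & $4K$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our contributions}
Call a nonzero entry of $x$ \emph{stray} if it is not among the $k$ largest in magnitude (constrained case), or if its magnitude is below $1/\upsilon$ (regularized case). Stray entries are the only obstruction to equivalence, and our results count them.

(i) \emph{General manifolds.} We introduce an integer $m(\M)$ that is at most the codimension and vanishes for the sphere. As $\gamma\to\infty$, global minimizers of the DC model have at most $m(\M)$ stray entries, except for a vanishing fraction of linear perturbations of $f$. For semialgebraic data, this holds above a finite threshold for almost every perturbation (Theorem~\ref{thm:general}). Every value of the bound is attained by some manifold (Example~\ref{ex:sharp}).

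(ii) \emph{The Stiefel manifold.} For every $f$ and every $\gamma>2K$, the stray entries of any local minimizer lie in at most $r(r+1)/2$ rows, regardless of $n$ and $k$ (Theorem~\ref{thm:rows}). If $r\le 2$ and $\gamma>4K$, the models are exactly equivalent, despite Example~\ref{ex:eb} (Theorem~\ref{thm:two}).

(iii) \emph{Rounding.} Any $X\in\St$, such as the output of the algorithms in \cite{JXCL}, can be converted into an orthonormal matrix with at most $k+r^2$ nonzeros whose objective value is at most the penalized value of $X$ (Theorem~\ref{thm:round}). Consequently, solving the DC model of SPCA to global optimality yields a $k$-sparse solution with at least $(1-3r^2/k)^2$ times the optimal variance, for all data (Corollary~\ref{cor:spca}).

(iv) \emph{Lower bounds.} For $r\ge3$ and every $\gamma$, global minimizers can have stray entries in $(r-1)(r-2)/2$ rows (Theorem~\ref{thm:lower}). Hence both the leading term $r^2/2$ and the cutoff $r=2$ in (ii) are sharp. For $r\ge6$, there is an open set of SPCA instances whose optimal sparse solutions are not even critical for the DC model, whatever the penalty parameter (Theorem~\ref{thm:open}).

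Section~\ref{sec:prelim} fixes the notation. Sections~\ref{sec:general} through \ref{sec:lower} prove (i) through (iv) in this order, and Section~\ref{sec:concl} concludes.

\section{Notation and preliminaries}\label{sec:prelim}
We write $[p]=\{1,\dots,p\}$, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_2$ for the spectral norm. For an index set $S$, the space $\R^S$ consists of the vectors supported in $S$, and $x_S$ is the projection of $x$ onto it. The tangent and normal spaces are $\mathrm T_x\M$ and $\mathrm N_x\M$. On $\St$ they are $\{D\mid X^\top D+D^\top X=0\}$ and $\{XH\mid H=H^\top\}$. Since $\M$ is compact and smooth, there is $\iota>0$ with
\begin{equation}\label{eq:retr}
\dist(x+\eta,\M)\le\iota\|\eta\|^2\qquad\forall\,x\in\M,\ \eta\in\mathrm T_x\M.
\end{equation}

Denote the penalty in \eqref{eq:dc} by $P_\gamma$ and put $F_\gamma=f+P_\gamma$. We have $P_\gamma=h-g$, where $h=\gamma\|\cdot\|_1$ and $g(x)$ is either $\gamma\knorm{x}$ or $\sum_i\max\{\gamma|x_i|-\sigma,0\}$. A point $x\in\M$ is \emph{critical} if $\nabla f(x)+\partial h(x)-\partial g(x)$ meets $\mathrm N_x\M$. Local minimizers are critical \cite[Lemma 2.2]{JXCL}.

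To treat the two cases together, we assign a price $\pi(S)$ to each index set and a \emph{pattern} $S(x)$ to each point.
\begin{itemize}
\item In the constrained case, $\pi(S)=0$ if $|S|\le k$ and $\pi(S)=+\infty$ otherwise. The pattern $S(x)$ consists of the positions of the $k$ largest magnitudes, with ties broken by index.
\item In the regularized case, $\pi(S)=\sigma|S|$ and $S(x)=\{i\mid |x_i|\ge1/\upsilon\}$.
\end{itemize}
The sparse model then minimizes $F_\infty(x):=f(x)+\pi(\supp x)$, and
\begin{equation}\label{eq:min}
P_\gamma(x)=\min_S\big\{\pi(S)+\gamma\|x_{S^c}\|_1\big\},\quad\text{with the minimum attained at }S=S(x).
\end{equation}
The set of stray positions is $T(x):=\supp x\setminus S(x)$.

\begin{lemma}\label{lem:transfer}
A local minimizer of the DC model without stray entries is a local minimizer of the sparse model. If no global minimizer of the DC model has stray entries, then the two models have the same global minimizers.
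\end{lemma}
\begin{proof}
By \eqref{eq:min} and the monotonicity of $\pi$, we have $F_\gamma\le F_\infty$, with equality at $x$ if $T(x)=\emptyset$. This gives the first claim. Under the second hypothesis, it shows that the optimal values agree and that every minimizer of $F_\gamma$ minimizes $F_\infty$. The converse inclusion then follows from $F_\gamma\le F_\infty$.
\end{proof}

\section{DC and sparse models over general manifolds}\label{sec:general}
Let $q$ be the codimension of $\M$, and define
\[
m=m(\M):=\max_{x\in\M}\ \dim\{v\in\mathrm N_x\M\mid v_i=0\text{ for all }i\in\supp x\}\ \le\ q.
\]
This number is zero for spheres and ellipsoids centered at the origin, and for their products. For the Stiefel manifold it is $r(r-1)/2$. Indeed, if $XH$ vanishes on $\supp X$, then $H=X^\top(XH)$ has zero diagonal, and the converse holds when the columns of $X$ are coordinate vectors.

In this section $k$ and $\sigma$ are fixed. For $c\in\R^N$ we put $f_c=f+\ip c\cdot$ and consider the value function
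\[
V_\gamma(c):=\min_{x\in\M}\ f_c(x)+P_\gamma(x).
\]
It is finite and concave, and every minimizer is a supergradient of $V_\gamma$ at $c$. The idea of the proof is as follows. More than $m$ stray entries force some stray entry to move at speed at least of order $1/\gamma$ as $c$ varies. Stray entries have size $o(1/\gamma)$, so this can happen only on a small set of $c$.

For $\kappa\ge1$, call $x\in\M$ \emph{$\kappa$-regular} if there is $S_0\subset S(x)$ with $|S_0|=q-m$ such that $\|u\|\le\kappa\|\Proj_{\mathrm N_x\M}u\|$ for all $u\in\R^{S_0}$.

\begin{lemma}\label{lem:limit}
For each $c$ there is $\kappa(c)$ such that, for all large $\gamma$, every global minimizer $x$ of $f_c+P_\gamma$ is $\kappa(c)$-regular. Moreover, $\gamma\|x_{T(x)}\|_1\to0$ as $\gamma\to\infty$, uniformly over these minimizers.
\end{lemma}
\begin{proof}
Take any $\gamma_t\to\infty$ and corresponding minimizers $x^t$. It suffices to find a subsequence along which the $x^t$ are $\kappa$-regular for a common $\kappa$ and $\gamma_t\|x^t_{T(x^t)}\|_1\to0$. Pass to a subsequence with $x^t\to\bar x$ and with constant pattern $S$. If $v$ is the optimal value of the sparse model for $f_c$, then
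\[
f_c(x^t)+\pi(S)+\gamma_t\|x^t_{S^c}\|_1\le v.
\]
Hence $\supp\bar x\subset S$, and so $f_c(\bar x)+\pi(S)\ge v$. The display now gives $\gamma_t\|x^t_{S^c}\|_1\to0$.

The restriction of $\Proj_{\mathrm N_{\bar x}\M}$ to $\R^{\supp\bar x}$ has rank at least $q-m$, because the kernel of its adjoint has dimension at most $m$. It is therefore injective on $\R^{S_0}$ for some $S_0\subset\supp\bar x\subset S$ of size $q-m$. Continuity of the normal space gives a common $\kappa$ for all large $t$.
\end{proof}

\begin{lemma}\label{lem:curv}
For every bounded set $Q\subset\R^N$ there is $C_0>0$ with the following property. Let $c\in Q$ and $\gamma\ge1$, and let $x$ be a $\kappa$-regular global minimizer of $f_c+P_\gamma$ with $|T(x)|>m$.
\begin{itemize}
\item[\rm(a)] If $m=0$, then $\gamma\le2\kappa\|\nabla f_c(x)\|$.
\item[\rm(b)] If $V_\gamma$ has a second-order Taylor expansion at $c$, then $x=\nabla V_\gamma(c)$ and
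\[
\sum_{i\in T(x)}\big(-\partial_{ii}V_\gamma(c)\big)\ge\frac1{2C_0\kappa^2\gamma}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Choose $T'\subset T(x)$ with $|T'|=m+1$. The space $\R^{S_0\cup T'}$ has dimension $q+1$, so it contains a nonzero $d\in\mathrm T_x\M$. Put $w=d_{T'}$. The normal components of $d_{S_0}$ and $w$ cancel, so $\|d_{S_0}\|\le\kappa\|w\|$. We may thus normalize $\|w\|=1$, and then $\|d\|\le2\kappa$.

Let $y(\tau)$ be a point of $\M$ nearest to $x+\tau d$. We have $\|y(\tau)-x\|\le4\kappa|\tau|$, and \eqref{eq:retr} gives $\|y(\tau)-x-\tau d\|\le4\iota\kappa^2\tau^2$. Using \eqref{eq:descent}, and \eqref{eq:min} with $S=S(x)$, we obtain for small $|\tau|$
\begin{equation}\label{eq:curve}
f_c(y(\tau))+P_\gamma(y(\tau))\le V_\gamma(c)+\tau\big(\ip{\nabla f_c(x)}d+\gamma\ip{\sign x}w\big)+C_0\kappa^2\gamma\tau^2,
\end{equation}
where $C_0$ depends only on $\M$, $f$, and $Q$. The left-hand side is at least $V_\gamma(c)$, so the coefficient of $\tau$ vanishes. If $m=0$, then $|\ip{\sign x}w|=1$, and (a) follows.

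For (b), use $y(\tau)$ with $\tau=-\eta/(2C_0\kappa^2\gamma)$ as a trial point for the perturbation $c+\eta w$. By \eqref{eq:curve},
\[
V_\gamma(c+\eta w)\le V_\gamma(c)+\eta\ip wx-\frac{\eta^2}{4C_0\kappa^2\gamma}+O(|\eta|^3)\qquad(\eta\to0).
\]
The supergradient $x$ equals $\nabla V_\gamma(c)$, so $w^\top(-\nabla^2V_\gamma(c))w\ge1/(2C_0\kappa^2\gamma)$. The matrix $-\nabla^2V_\gamma(c)$ is positive semidefinite and $w$ is a unit vector in $\R^{T(x)}$. Hence the trace of its principal submatrix on $T(x)$ obeys the same bound.
\end{proof}

\begin{theorem}\label{thm:general}
Let $B_\gamma$ be the set of $c\in\R^N$ for which some global minimizer of $f_c+P_\gamma$ on $\M$ has more than $m(\M)$ stray entries.
\begin{itemize}
\item[\rm(i)] For every cube $Q=[-b,b]^N$, we have $\vol(B_\gamma\cap Q)\to0$ as $\gamma\to\infty$.
\item[\rm(ii)] If $\M$ and $f$ are semialgebraic, then for almost every $c$ there is a finite $\gamma(c)$ such that $c\notin B_\gamma$ for all $\gamma\ge\gamma(c)$.
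\item[\rm(iii)] If $m(\M)=0$, then for every $f$ the DC and sparse models have the same global minimizers for all large $\gamma$.
\end{itemize}
\end{theorem}
\begin{proof}
By Alexandrov's theorem \cite[Section 6.4]{EG}, a finite concave function has a second-order Taylor expansion almost everywhere. At such points the minimizer is unique and equals $\nabla V_\gamma(c)$, so all sets below are Lebesgue measurable. For $\epsilon>0$ define, almost everywhere,
\[
W_\gamma(c):=\sum_{i=1}^N\mathbf 1\{|\partial_iV_\gamma(c)|\le\epsilon/\gamma\}\,\big(-\partial_{ii}V_\gamma(c)\big)\ge0.
\]
A monotone function $u$ on an interval satisfies $\int\mathbf 1\{|u|\le\delta\}|u'|\le2\delta$. Apply this to the right derivative of $V_\gamma$ along each line parallel to a coordinate axis. Fubini's theorem gives
\[
\int_QW_\gamma\le N(2b)^{N-1}\,2\epsilon/\gamma.
\]
Consider the points $c\in B_\gamma\cap Q$ at which the minimizer $x$ is $\kappa$-regular and satisfies $\gamma\|x_{T(x)}\|_1\le\epsilon$. By Lemma~\ref{lem:curv}(b), almost all of them have $W_\gamma(c)\ge1/(2C_0\kappa^2\gamma)$. By Markov's inequality their volume is at most $4C_0N(2b)^{N-1}\kappa^2\epsilon$, which does not depend on $\gamma$.

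Now take any sequence $\gamma_t\to\infty$. Let $G_\kappa$ be the set of $c\in Q$ such that, for infinitely many $t$, some minimizer is not $\kappa$-regular. By Lemma~\ref{lem:limit}, the sets $G_\kappa$ decrease to the empty set as $\kappa\to\infty$, and each $c$ violates the condition $\gamma_t\|x_{T(x)}\|_1\le\epsilon$ only finitely often. Fatou's lemma therefore gives
\[
\limsup_{t\to\infty}\ \vol(B_{\gamma_t}\cap Q)\le\vol(G_\kappa)+4C_0N(2b)^{N-1}\kappa^2\epsilon.
\]
Letting first $\epsilon\to0$ and then $\kappa\to\infty$ proves (i).

For (ii), the Tarski--Seidenberg theorem \cite{BCR} says that a set defined by a first-order formula with semialgebraic data is semialgebraic. Thus $\{\gamma\mid c\in B_\gamma\}$ is a finite union of points and intervals for each $c$. If it is unbounded, then $c\in B_j$ for all large integers $j$. By (i) and Fatou's lemma, such $c$ form a null set.

Part (iii) follows from Lemmas~\ref{lem:limit}, \ref{lem:curv}(a), and \ref{lem:transfer} with $c=0$.
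\end{proof}

\begin{example}\label{ex:sharp}
For $m\ge1$, consider the ellipse
\[
\M=\{(2+\sin\phi,\ 1-\cos\phi,\dots,1-\cos\phi)\mid\phi\in(-\pi,\pi]\}\subset\R^{1+m}.
\]
The point $\phi=0$ shows that $m(\M)=m$. Take $f(x)=x_1$, $\|c\|_1<1/2$, $\gamma\ge4$, and $k=1$ or $\sigma=4$. The oscillation of $f_c$ on $\M$ is at most $3$, so in both cases the pattern of a global minimizer has one element. Near $\phi=0$ the penalty is a constant plus $O(\phi^2)$, while $f_c$ has nonzero slope. Hence every global minimizer has $\phi\ne0$ and exactly $m$ stray entries. The bound in Theorem~\ref{thm:general} is thus attained on an open set of perturbations, and neither penalty is exact.
\end{example}

\section{DC and sparse models over the Stiefel manifold}\label{sec:stiefel}
From now on $\M=\St$. We denote the columns of a matrix $X$ by $x_1,\dots,x_r$, and put
\begin{equation}\label{eq:K}
K:=L_f+\max_{X\in\St}\|\nabla f(X)\|_2.
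\end{equation}
The SPCA objective is concave, so there one may take $L_f=0$ and $K=2\|\Sigma\|_2$. For $X,Y\in\St$ we have $\|Y-X\|^2=-2\ip X{Y-X}$. Hence \eqref{eq:descent} reads
\begin{equation}\label{eq:lin}
f(Y)\le f(X)-\ip C{Y-X},\qquad C:=L_fX-\nabla f(X),\qquad\|C\|_2\le K.
\end{equation}
In particular, every row and every column of $C$ has norm at most $K$.

\subsection{A bound on the number of rows with stray entries}
Lagrange multipliers need not be unique here, and the usual second-order conditions provide a different multiplier for each direction. We need one multiplier that works for many directions at once.

\begin{lemma}\label{lem:mult}
Let $X$ be a local minimizer of the DC model, let $\Omega=\supp X$, and let $C$ be as in \eqref{eq:lin}. There are a symmetric $H\in\R^{r\times r}$ and a matrix $\Xi\in[-1,1]^{n\times r}$, equal to $0$ on $S(X)$ and to $\sign X$ on $T(X)$, such that:
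\begin{itemize}
\item[\rm(a)] $XH=C-\gamma\Xi$, and $H_{jj}\le K$ for all $j$;
\item[\rm(b)] the form $\mathcal Q(D):=\tr(DHD^\top)$ is not negative definite on any subspace of $\R^\Omega$ of dimension greater than $r(r+1)/2$;
\item[\rm(c)] if $|\supp x_i\cap\supp x_j|>r$, then the principal submatrix of $H$ on $\{i,j\}$ is positive semidefinite.
\end{itemize}
\end{lemma}
\begin{proof}
Put $S=S(X)$. By \eqref{eq:min} and \eqref{eq:lin}, $X$ minimizes
\begin{equation}\label{eq:ell}
\ell(Y):=-\ip CY+\gamma\|Y_{S^c}\|_1
\end{equation}
on $\St\cap\mathcal B$ for some closed ball $\mathcal B$ centered at $X$. Let $Y_\mu$ minimize
\[
\ell(Y)+\frac\mu4\|Y^\top Y-I\|^2+\|Y-X\|^4
\]
over $\mathcal B$. Any accumulation point $Y$ as $\mu\to\infty$ lies in $\St$ and satisfies $\ell(Y)+\|Y-X\|^4\le\ell(X)$. Hence $Y_\mu\to X$. For large $\mu$ the point $Y_\mu$ is interior, and with $H_\mu:=\mu(Y_\mu^\top Y_\mu-I)$ its first-order condition is
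\[
Y_\mu H_\mu=C-\gamma\Xi_\mu+o(1),
\]
where $\Xi_\mu$ is a subgradient of $Y\mapsto\|Y_{S^c}\|_1$ at $Y_\mu$. The right-hand side is bounded and the singular values of $Y_\mu$ tend to $1$, so $H_\mu$ is bounded. Pass to a subsequence with $(H_\mu,\Xi_\mu)\to(H,\Xi)$. This gives the equation in (a), and $H_{jj}=\ip{x_j}{c_j}-\gamma\ip{x_j}{\xi_j}\le K$.

For large $\mu$, no entry of $Y_\mu$ in $\Omega$ vanishes, so $\ell$ is locally affine at $Y_\mu$ along $\R^\Omega$. The second-order condition in a direction $D\in\R^\Omega$ gives
\begin{equation}\label{eq:so}
\tr(DH_\mu D^\top)+\frac\mu2\|Y_\mu^\top D+D^\top Y_\mu\|^2+12\|Y_\mu-X\|^2\|D\|^2\ge0.
\end{equation}
A subspace of dimension greater than $r(r+1)/2$ contains a unit $D_\mu$ for which the middle term vanishes. Any accumulation point $D$ of $D_\mu$ lies in the subspace and has $\mathcal Q(D)\ge0$. This proves (b).

For (c), choose a unit vector $w_\mu$ supported in $\supp x_i\cap\supp x_j$ with $Y_\mu^\top w_\mu=0$. For $z$ supported in $\{i,j\}$, insert $D=w_\mu z^\top$ into \eqref{eq:so}. In the limit, $z^\top Hz\ge0$.
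\end{proof}

The next lemma shows that each row with a stray entry carries its own direction of negative curvature, however small that entry is.

\begin{lemma}\label{lem:row}
In the setting of Lemma~\ref{lem:mult}, let $\gamma>2K$, and let $v^\top$ be a row of $X$ that contains a stray entry. Then $z^\top Hz<0$ for some $z$ with $\supp z\subset\supp v$.
\end{lemma}
\begin{proof}
Let $v_j$ be stray, and let $c^\top$ and $\xi^\top$ be the corresponding rows of $C$ and $\Xi$. Then $Hv=c-\gamma\xi$. Since $\|v\|\le1$, $\ip\xi v\ge0$, and $|\xi_j|=1$, we have
\[
v^\top Hv\le K,\qquad H_{jj}\le K,\qquad|(Hv)_j|\ge\gamma-K>K.
\]
If $H$ were positive semidefinite on $\R^{\supp v}$, the Cauchy--Schwarz inequality would give $(Hv)_j^2\le H_{jj}\,v^\top Hv\le K^2$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:rows}
Let $\M=\St$ and $\gamma>2K$. The stray entries of every local minimizer $X$ of the DC model lie in at most $r(r+1)/2$ rows. In the constrained case, it follows that $\|X\|_0\le k+r^2(r+1)/2$. In the regularized case, every entry outside those rows is zero or has magnitude at least $1/\upsilon$.
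\end{theorem}
\begin{proof}
For each row $a$ with a stray entry, take $z_a$ from Lemma~\ref{lem:row}. The matrices $e_az_a^\top$ lie in $\R^\Omega$ and are linearly independent, and
\[
\mathcal Q\Big(\sum_a\lambda_ae_az_a^\top\Big)=\sum_a\lambda_a^2\,z_a^\top Hz_a.
\]
Thus $\mathcal Q$ is negative definite on their span, and Lemma~\ref{lem:mult}(b) bounds their number.
\end{proof}

\subsection{Exact equivalence}
We now identify two situations in which there are no stray entries at all.

\begin{theorem}\label{thm:two}
Let $\M=\St$ with $r\le2$, and let $\gamma>4K$. In the regularized case, assume also $\upsilon\ge1$. Then no local minimizer of the DC model has stray entries. Hence each of them is a local minimizer of the sparse model, and the two models have the same global minimizers.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:transfer}, only the first claim needs proof. Suppose that a local minimizer $X$ has a stray entry, and use the notation of Lemma~\ref{lem:mult}. By \eqref{eq:ell}, $X$ locally minimizes the linear function $\ip{\gamma\Xi-C}{\cdot}$ on $\St\cap\R^\Omega$. An entry of magnitude $1$ is never stray, since $k\ge r$ or $\upsilon\ge1$.

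Suppose first that $r=1$ or that the two columns have disjoint supports. A column $x_j$ with a stray entry has at least two nonzeros, and it locally minimizes a linear function on the unit sphere of $\R^{\supp x_j}$. Hence $c_j-\gamma\xi_j=\lambda x_j$ on $\supp x_j$ for some $\lambda\ge0$. At the stray entry this gives $\gamma\le K$, a contradiction.

So $r=2$ and the set $J=\supp x_1\cap\supp x_2$ is nonempty. Orthogonality excludes $|J|=1$. If $|J|\ge3$, then $H\succeq0$ by Lemma~\ref{lem:mult}(c), which contradicts Lemma~\ref{lem:row}. Thus $|J|=2$.

The three constraints have independent gradients on $\R^\Omega$. Indeed, if $X\Lambda$ vanishes on $\Omega$ for a symmetric $\Lambda$, then $\Lambda$ has zero diagonal, and a row in $J$ gives $\Lambda_{12}=0$. Therefore $H$ is the unique multiplier, and the classical second-order condition gives
\begin{equation}\label{eq:psd}
\mathcal Q(D)\ge0\qquad\forall\,D\in\R^\Omega\cap\mathrm T_X\St.
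\end{equation}
After exchanging the columns if necessary, write $(x_1)_J=\alpha u$ and $(x_2)_J=\beta w$, where $u,w$ is an orthonormal basis of $\R^J$ and $0<\alpha\le\beta\le1$.

\emph{Case 1: $\alpha^2\le1/2$.} Consider the two matrices $D$ with columns
\[
d_1=u-\frac{\alpha}{1-\alpha^2}(x_1-\alpha u)\pm\frac\alpha\beta w,\qquad d_2=\mp u.
\]
Both lie in $\R^\Omega\cap\mathrm T_X\St$. They satisfy $\ip{d_1}{d_2}=\mp1$ and $\|d_1\|^2=(1-\alpha^2)^{-1}+\alpha^2/\beta^2\in[1,3]$. So \eqref{eq:psd} yields
\[
\|d_1\|^2H_{11}+H_{22}\ge2|H_{12}|.
\]
As $H_{11},H_{22}\le K$, we get $|H_{12}|\le2K$, $H_{11}\ge-K$, and $H_{22}\ge2|H_{12}|-3K$. Hence $\max\{-H_{jj},0\}+|H_{12}|\le3K$ for $j=1,2$. At a stray position $(a,j)$,
\[
K-\gamma\ge\sign(X_{aj})(XH)_{aj}\ge H_{jj}|X_{aj}|-|H_{12}|\ge-3K,
\]
which contradicts $\gamma>4K$.

\emph{Case 2: $\alpha^2>1/2$.} Let $X_J$, $C_J$, and $\Xi_J$ keep only the rows in $J$. The matrix $D=(\alpha w,\,-\beta u)$ is the velocity of a rotation of these two rows, so it lies in $\R^\Omega\cap\mathrm T_X\St$. We have $\ip{C-\gamma\Xi}D=\ip{XH}D=0$, and $\ip{C-\gamma\Xi}{X_J}=\mathcal Q(X_J)=\mathcal Q(D)\ge0$. Therefore
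\begin{equation}\label{eq:rot}
\gamma|\ip\Xi D|\le2K,\qquad0\le\gamma\ip\Xi{X_J}\le2K.
\end{equation}
The magnitudes of the entries of $u$ and $w$ on $J$ are $(\cos\phi,\sin\phi)$ and $(\sin\phi,\cos\phi)$ for some $\phi\in(0,\pi/2)$. Thus $\ip\Xi{X_J}=b_1\cos\phi+b_2\sin\phi$ with $b_1,b_2\in\{0,\alpha,\beta,\alpha+\beta\}$. The rotation changes $\phi$ at unit speed, so $\ip\Xi D=\pm(b_2\cos\phi-b_1\sin\phi)$. Now \eqref{eq:rot} gives $b_1^2+b_2^2\le8K^2/\gamma^2<1/2<\alpha^2$, which forces $\Xi_J=0$. Then $X_JH=C_J$, and so $\|H\|_2\le K/\alpha\le\sqrt2K$. At a stray position, $\gamma=|(C-XH)_{aj}|\le(1+\sqrt2)K$, again a contradiction.
\end{proof}

\begin{theorem}\label{thm:overlap}
Let $r\ge2$ and $\gamma>(1+\sqrt r)K$. A local minimizer of the DC model in which every two columns share more than $r$ nonzero rows has no stray entries. In particular, in the constrained case the conclusions of Theorem~\ref{thm:two} hold whenever $k\ge(r-1)n+r$.
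\end{theorem}
\begin{proof}
Parts (a) and (c) of Lemma~\ref{lem:mult} give $|H_{ij}|\le K$ for all $i,j$. The rows of $X$ have $\ell_1$-norm at most $\sqrt r$, so $\gamma|\Xi_{aj}|\le(1+\sqrt r)K<\gamma$ at every position. Hence no entry is stray. If $k\ge(r-1)n+r$, a matrix with a stray entry has at most $n-r-1$ zeros. It then has more than $r$ rows without zeros, and the first claim applies.
\end{proof}

\begin{remark}
On the sphere, stray entries are excluded at all critical points \cite[Lemmas 3.2 and 3.6]{JXCL}. For $r=2$, criticality is not enough. Let $k=2p+2$, and let the columns of $X$ be the normalizations of $(\mathbf 1_p,\mathbf 0_p,t)$ and $(-t^2\mathbf 1_p/p,\mathbf 1_p,t)$. Let $\Xi$ be $0$ on $S(X)$ and $-1$ elsewhere, let $H$ have zero diagonal and $H_{12}=\gamma\sqrt p$, and put $C=XH+\gamma\Xi$. For small $t$, the point $X$ is critical for $f=-\ip C\cdot$ and has stray entries in $p$ rows, although $K=\|C\|_2\to0$ as $t\to0$.
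\end{remark}

\section{A rounding algorithm and its guarantees}\label{sec:round}
Algorithms return approximate critical points, to which Section~\ref{sec:stiefel} does not apply. We next remove the stray entries of an arbitrary $X\in\St$. Fix any set $J$ of $r$ rows. In this section, $Z_J$ and $Z_{J^c}$ denote the submatrices of $Z$ formed by the rows in and outside $J$.

\begin{lemma}\label{lem:complete}
Let $Z,C\in\R^{n\times r}$ with $\|Z\|_2\le1$. Put $B=(I-Z_{J^c}^\top Z_{J^c})^{1/2}$, and let $O$ be an orthogonal polar factor of $C_JB$. Then the matrix $Y$ with $Y_{J^c}=Z_{J^c}$ and $Y_J=OB$ lies in $\St$ and satisfies $\ip CY\ge\ip CZ$.
\end{lemma}
\begin{proof}
We have $Y^\top Y=Z_{J^c}^\top Z_{J^c}+B^2=I$. Since $Z_J^\top Z_J\preceq B^2$, we can write $Z_J=WB$ with $\|W\|_2\le1$. The polar factor maximizes $\ip{C_JB}\cdot$ over the spectral unit ball, so $\ip{C_J}{OB}\ge\ip{C_J}{WB}$.
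\end{proof}

\begin{algorithm}[Rounding $X\in\St$]\label{alg}\leavevmode
\begin{enumerate}
\item Put $S=S(X)$. Let $\rho_j$ be the $\ell_1$-norm of column $j$ of $X_{S^c}$, and let $\rho=\sum_j\rho_j$.
\item Put $\delta_j=\big((1+\rho/\sqrt r)(1+\sqrt r\rho_j)\big)^{-1/2}$ and $Z=X_S\diag(\delta_1,\dots,\delta_r)$.
\item Return the matrix $Y$ of Lemma~\ref{lem:complete} for $C=L_fX-\nabla f(X)$.
\end{enumerate}
\end{algorithm}

The cost is one gradient, $O(nr^2)$ arithmetic operations, and two decompositions of $r\times r$ matrices.

\begin{theorem}\label{thm:round}
Algorithm~\ref{alg} returns $Y\in\St$ with
\begin{equation}\label{eq:round}
\supp Y\subset S\cup(J\times[r]),\qquad f(Y)\le f(X)+(1+\sqrt r)K\|X_{S^c}\|_1.
\end{equation}
Let $\gamma\ge(1+\sqrt r)K$. In the constrained case, $\|Y\|_0\le k+r^2$ and $f(Y)\le F_\gamma(X)$. Hence, if $f_k^\star$ is the optimal value of the sparse model with budget $k$,
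\[
f^\star_{k+r^2}\le\min_{\St}F_\gamma\le f_k^\star.
\]
In the regularized case, $f(Y)+\sigma\|Y\|_0\le F_\gamma(X)+\sigma r^2$.
\end{theorem}
\begin{proof}
We first check that $\|Z\|_2\le1$. This is clear if $\rho=0$. Otherwise put $\eta=\rho/\sqrt r$. For $u\in\R^r$ we have $\|X_Su\|\le\|u\|+\sum_j\rho_j|u_j|$, and so
\[
\|X_Su\|^2\le(1+\eta)\|u\|^2+(1+\eta^{-1})\rho\sum_j\rho_ju_j^2=\sum_j\delta_j^{-2}u_j^2,
\]
as required. Next, $1-\delta_j\le(\rho/\sqrt r+\sqrt r\rho_j)/2$, which gives
\[
\sum_j\|x_j-z_j\|\le\sum_j(\rho_j+1-\delta_j)\le(1+\sqrt r)\rho.
\]
By \eqref{eq:lin} and Lemma~\ref{lem:complete}, $f(Y)\le f(X)+\ip C{X-Z}\le f(X)+(1+\sqrt r)K\rho$. This is \eqref{eq:round}, and the other claims follow from \eqref{eq:min}.
\end{proof}

\begin{remark}\label{rem:exempt}
The proof of \eqref{eq:round} is valid for any index set $S$. Suppose that the $r$ rows in $J$ are exempted from both the $\ell_0$ term and the penalty, so that every pattern contains $J\times[r]$. If $\gamma>(1+\sqrt r)K$, rounding then strictly decreases the DC objective at any point with a stray entry. With this modification, the DC and sparse models have the same global minimizers for every $r$.
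\end{remark}

For SPCA, the extra $r^2$ entries can be traded for a multiplicative loss.

\begin{corollary}\label{cor:spca}
In Example~\ref{ex:spca}, let $3r^2<k\le nr$, and let $\mathrm{OPT}_k$ be the largest value of $\tr(X^\top\Sigma X)$ over $k$-sparse $X\in\St$. Apply Algorithm~\ref{alg} to a global minimizer of the constrained DC model with budget $k-r^2$ and $\gamma\ge2(1+\sqrt r)\|\Sigma\|_2$. The output satisfies
\[
Y\in\St,\qquad\|Y\|_0\le k,\qquad\tr(Y^\top\Sigma Y)\ge(1-3r^2/k)^2\,\mathrm{OPT}_k.
\]
\end{corollary}
\begin{proof}
Put $\theta=3r^2/k$. By Theorem~\ref{thm:round}, it suffices to show $\mathrm{OPT}_{k-r^2}\ge(1-\theta)^2\mathrm{OPT}_k$. Let $X^\star$ attain $\mathrm{OPT}_k$. List its nonzeros row by row in consecutive slots of a cycle of length $k$. Choose an arc of $2r^2$ slots uniformly at random, and set to zero each row that meets it. A given row is affected with probability at most $(2r^2+r-1)/k\le\theta$. Set further rows to zero at random so that each probability is exactly $\theta$.

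The resulting $Z$ satisfies $\|Z\|_2\le1$, $\|Z\|_0\le k-2r^2$, and $\mathbb EZ=(1-\theta)X^\star$. By Jensen's inequality, some realization has $\tr(Z^\top\Sigma Z)\ge(1-\theta)^2\mathrm{OPT}_k$. Lemma~\ref{lem:complete} with $C=\Sigma Z$ gives $Y'\in\St$ with $\|Y'\|_0\le k-r^2$. By convexity,
\[
\tr(Y'^\top\Sigma Y')\ge\tr(Z^\top\Sigma Z)+2\ip{\Sigma Z}{Y'-Z}\ge\tr(Z^\top\Sigma Z).\qedhere
\]
\end{proof}

\section{Limits of the equivalence}\label{sec:lower}
\subsection{Sharpness of Theorems~\ref{thm:rows} and \ref{thm:two}}
The construction below has three scales. Entries of size $t$ create inner products of size $t^2$. Cancelling these exhausts the sparsity budget and creates inner products of size $t^4$, which only stray entries can cancel.

\begin{theorem}\label{thm:lower}
Let $r\ge3$, $n\ge r^2$, and $\gamma>0$. There are a linear objective $f$ with $K\le2$, a budget $k$, and parameters $\sigma,\upsilon$ with $\sigma\upsilon=\gamma$ and $\upsilon$ arbitrarily large, such that the following holds in both cases. Every global minimizer of the DC model has stray entries in at least $(r-1)(r-2)/2$ rows and is not a global minimizer of the sparse model.
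\end{theorem}
\begin{proof}
Put $p=r-1$ and $\omega=p^{-1/2}$, and label the columns $0,1,\dots,p$. We use a \emph{hub row} $o$, \emph{link rows} $l_j$ for $j\in[p]$, and rows $a_{ij}$ for $i,j\in[p]$. We call $a_{i1},\dots,a_{ip}$ the \emph{private rows} of column $i$. The other rows are padding. Define $X^\circ$ and $G$ by their nonzero entries:
\begin{gather*}
X^\circ_{o,0}=1,\qquad X^\circ_{l_j,0}=t,\qquad X^\circ_{l_j,j}=-t,\qquad X^\circ_{a_{ij},i}=\omega\qquad(i,j\in[p]),\\
G_{o,j}=1\quad(j\in[p]),\qquad G_{a_{ij},j}=-1\quad(1\le i<j\le p).
\end{gather*}
Let $S^\star=\supp X^\circ\cup\{(o,j)\mid j\in[p]\}$, and set
\[
k=|S^\star|,\qquad\theta=t^{7/4},\qquad\upsilon=t^{-3},\qquad\sigma=\gamma t^3,\qquad C=X^\circ+\theta G,\qquad f=-\ip C\cdot.
\]
We let $t\downarrow0$ with $n,r,\gamma$ fixed. With $L_f=0$ we have $K=\|C\|_2\to1$. Write $\Delta=X-X^\circ$. Since $\ip G{X^\circ}=0$, on $\St$ the objective equals, up to a constant,
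\[
\varphi(X):=\tfrac12\|\Delta\|^2-\theta\ip GX=\tfrac12\|\Delta-\theta G\|^2-\tfrac12\theta^2\|G\|^2.
\]

\emph{Step 1: a comparison point.} Add to $X^\circ$ the entries $t^2$ at $(o,j)$ for $j\in[p]$, and $-t^4/\omega$ at $(a_{ij},j)$ for $i<j$. The columns are now orthogonal, with norms $1+O(t^2)$. After normalization, $\varphi=-p\theta t^2+O(t^4)$, and the entries outside $S^\star$ are $O(t^4)$. Let $X$ be a global minimizer of the DC model, $S=S(X)$, and $\rho=\|X_{S^c}\|_1$. By \eqref{eq:min},
\begin{equation}\label{eq:cmp}
\varphi(X)+\gamma\rho+\pi(S)-\pi(S^\star)\le-p\theta t^2+O(t^4).
\end{equation}
The difference $\pi(S)-\pi(S^\star)$ is $0$ in the constrained case and $\gamma t^3(|S|-k)$ in the regularized case. Since $\theta^2=o(t^3)$, we obtain in both cases
\[
|S|\le k,\qquad\rho=O(t^3),\qquad\|\Delta\|=O(t^{3/2}).
\]

\emph{Step 2: $S=S^\star$.} The entries of $X$ on $\supp X^\circ$ have magnitude at least $t/2>\rho$, so $\supp X^\circ\subset S$. For $j\in[p]$, the equation $\ip{x_0}{x_j}=0$ gives
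\begin{equation}\label{eq:hub}
X_{o,j}+\omega\sum_{i\in[p]}X_{a_{ji},0}=t^2+O(t^{5/2}).
\end{equation}
As $\rho=o(t^2)$, one of the positions on the left lies in $S$. These $p$ sets of positions are disjoint from each other and from $\supp X^\circ$. Hence $|S|=k$, and $S$ consists of $\supp X^\circ$ and exactly one position from each set. By \eqref{eq:hub}, $X_{o,j}=(1+o(1))t^2$ whenever $(o,j)\in S$. It follows that
\[
\ip GX=\big(\#\{j\in[p]\mid(o,j)\in S\}+o(1)\big)t^2.
\]
On the other hand, \eqref{eq:cmp} gives $\ip GX\ge(p-o(1))t^2$. Therefore $S=S^\star$. Using \eqref{eq:cmp} once more, $\|\Delta\|^2=O(\theta t^2)$, so $\|\Delta\|=o(\theta)$.

\emph{Step 3: the stray entries.} By Lemma~\ref{lem:mult}, $\gamma\Xi=C-XH$, where $H=X^\top(C-\gamma\Xi)=O(1)$. At a position outside $S$ in a link or padding row, $C$ vanishes and $XH$ is $O(t)$. There $|\Xi|<1$, so $X$ vanishes. For distinct $i,j\in[p]$ and a private row $a$ of column $i$,
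\begin{equation}\label{eq:price}
\gamma\Xi_{a,j}=C_{a,j}-\omega H_{ij}+o(\theta).
\end{equation}
Fix $1\le i<j\le p$, and consider $\ip{x_i}{x_j}=0$. The hub row contributes $(1+o(1))t^4$. The link and padding rows contribute nothing, and the private rows of the other columns contribute $O(\rho^2)=O(t^6)$. So there is a negative stray entry in column $j$ on a private row of $i$, or in column $i$ on a private row of $j$.

Suppose its position is not $(a_{ij},j)$. Then $C$ vanishes there, and \eqref{eq:price} with the symmetry of $H$ gives $\omega H_{ij}=\gamma+o(\theta)$. At $(a_{ij},j)$, equation \eqref{eq:price} now yields $\gamma\Xi_{a_{ij},j}=-\theta-\gamma+o(\theta)<-\gamma$, which is impossible. Thus each of the $p(p-1)/2$ rows $a_{ij}$ with $i<j$ contains a stray entry.

Finally, $\|X\|_0>k$, so $X$ is infeasible in the constrained case. In the regularized case, add to $X^\circ$ the entries $t^2/\omega$ at $(a_{jj},0)$ for $j\in[p]$ and normalize. This gives a point of $\St$ with $k$ nonzeros and $\varphi=O(t^4)$. It has a smaller value of $F_\infty$ than $X$, because $\varphi(X)\ge-O(\theta^2)$ and $\theta^2=o(\sigma)$.
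\end{proof}

The thresholds in \cite{JXCL} have the form $\gamma>aL_f^0$ and $\upsilon\ge aL_f^0/\sigma+b$, with $a$ and $b$ depending on the dimensions. Theorem~\ref{thm:lower} rules out every threshold of this form for $r\ge3$ and $n\ge r^2$.

\subsection{SPCA instances with no exact penalty parameter}
In Theorem~\ref{thm:lower} the objective depends on $\gamma$. We now fix the data, and show that the failure persists under small perturbations.

\begin{theorem}\label{thm:open}
Let $r\ge6$, $n\ge23r+17$, and $k=23r+44$. There are $\sigma>0$ and a nonempty open set of positive definite matrices $\Sigma$ such that, for $f_\Sigma(X)=-\tr(X^\top\Sigma X)$, the following holds in both cases. No global minimizer of the sparse model on $\St$ is a critical point of the DC model, for any $\gamma>0$.
\end{theorem}
\begin{proof}
\emph{Step 1: a sparse matrix.} Start from three \emph{core rows} $(\bar U\ \ \bar U\ \ 0)\in\R^{3\times r}$, where
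\[
\bar U=\frac12\begin{pmatrix}\sqrt2&\sqrt2&0\\1&-1&\sqrt2\\-1&1&\sqrt2\end{pmatrix}
\]
is orthogonal. Call the column pairs $12,13,23,45,46,56,15,24$ \emph{tied}. Their core parts are orthogonal. For each of the seven other pairs $ij$ in $[6]$, let $b_{ij}\in\{0,1\}$ be the inner product of the core parts. Append two rows supported on $\{i,j\}$, with entries $(1,1)$ and $(1,-1-b_{ij})$. Then append $23$ copies of $I_r$, pad with zero rows, and normalize the columns. We obtain $\bar X\in\St$ whose support $\Omega$ has $16+28+23r=k$ elements.

Put $\psi(X)=XX^\top$ and $\bar P=\psi(\bar X)$. A matrix $X\in\St$ with $\psi(X)=\bar P$ equals $\bar XO$ for an orthogonal $O$. If $O$ is not a signed permutation, then $\|O\|_0\ge r+2$, and the copies of $I_r$ give $\|X\|_0\ge23(r+2)>k$. By compactness, a $k$-sparse $X\in\St$ with $\psi(X)$ close to $\bar P$ is therefore close to $\bar X$ and has support $\Omega$, after a signed permutation of its columns. All four models are invariant under such permutations. Let $\mathcal X$ be a small neighborhood of $\bar X$ in $\St\cap\R^\Omega$.

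\emph{Step 2: an equation that the linearized constraints miss.} Let $s(X)$ be the inner product of the core parts of columns $1$ and $6$. For $X\in\mathcal X$, let $U$ and $V$ be the core blocks of columns $1$--$3$ and $4$--$6$, with their columns normalized. Tied pairs meet only in the core rows. Hence $U$ and $V$ are orthogonal, and $R=U^\top V$ is close to $I$ with $R_{12}=R_{21}=0$. Orthogonality of the first two rows of $R$, and the conditions $U_{13}=V_{13}=0$, give
\[
R_{13}R_{23}=0,\qquad U_{11}R_{13}+U_{12}R_{23}=0.
\]
Since $U_{11}U_{12}\ne0$, we get $R_{13}=R_{23}=0$, and then $R=I$. Thus $V=U$, and $s$ vanishes on $\mathcal X$.

We next construct $D(X)\in\R^\Omega\cap\mathrm T_X\St$, continuous in $X\in\mathcal X$. Let $\Theta$ be the skew-symmetric $3\times3$ matrix with $\Theta_{12}=0$, $\Theta_{13}=U_{12}$, and $\Theta_{23}=-U_{11}$. Let $\lambda_j$ be the length of the core part of column $j$. On the core block of columns $4$--$6$, set $D=U\Theta\diag(\lambda_4,\lambda_5,\lambda_6)$. This respects $\Omega$ because $(U\Theta)_{13}=0$. It satisfies the linearized orthogonality equations of the tied pairs because $\Theta$ is skew and $\Theta_{12}=0$. For each of the seven other pairs, choose one entry of $D$ in the two rows of that pair so that its equation holds. This does not affect any other pair. Finally, subtract $\ip{x_j}{d_j}x_j$ from each column $d_j$. The result is tangent, and since $s(\bar X)=0$,
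\begin{equation}\label{eq:ds}
\nu:=\ip{\nabla s(\bar X)}{D(\bar X)}=\lambda_1\lambda_6\bar U_{12}>0.
\end{equation}

\emph{Step 3: the covariance matrix.} The differential $\psi'(\bar X)$ is injective on $\R^\Omega$. Indeed, $E\bar X^\top+\bar XE^\top=0$ implies $E=\bar X\Gamma$ with $\Gamma$ skew, and the copies of $I_r$ force $\Gamma$ to be diagonal. So there is a symmetric $Z$ with
\[
\ip Z{\psi'(\bar X)E}=\ip{\nabla s(\bar X)}E\qquad\forall\,E\in\R^\Omega.
\]
On $\mathcal X$ we have $s=0$, and hence $\ip Z{\psi(X)-\bar P}=O(\|X-\bar X\|^2)$. Injectivity also gives $\|X-\bar X\|=O(\|\psi(X)-\bar P\|)$ there. Together with Step 1, this yields a constant $C_1>0$ such that
\begin{equation}\label{eq:quad}
|\ip Z{\psi(X)-\bar P}|\le C_1\|\psi(X)-\bar P\|^2\qquad\text{for all $k$-sparse }X\in\St.
\end{equation}
For small $\epsilon>0$, put $\Sigma_\epsilon=I+\bar P+\epsilon Z\succ0$ and $\sigma=\epsilon^{3/2}$. On $\St$,
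\[
f_{\Sigma_\epsilon}(X)-f_{\Sigma_\epsilon}(\bar X)=\tfrac12\|\psi(X)-\bar P\|^2-\epsilon\ip Z{\psi(X)-\bar P}.
\]
This difference is always at least $-\epsilon^2\|Z\|^2/2$. By \eqref{eq:quad}, it is at least $\|\psi(X)-\bar P\|^2/4$ when $\|X\|_0\le k$. By Step 1, it is therefore bounded below by a positive constant independent of $\epsilon$ when $\|X\|_0<k$. Since $\epsilon^2=o(\sigma)$ and $\sigma=o(1)$, for small $\epsilon$ the matrix $\bar X$ is the only global minimizer of either sparse model up to signed permutations, and matrices with $\|X\|_0\ne k$ are worse by a positive margin. By compactness, for $\Sigma$ near $\Sigma_\epsilon$ all global minimizers lie in $\mathcal X$ up to signed permutations, and they tend to $\bar X$ as $\Sigma\to\Sigma_\epsilon$.

\emph{Step 4: failure of criticality.} By \eqref{eq:ds} and the tangency of $D(\bar X)$, we have $\ip{\nabla f_{\Sigma_\epsilon}(\bar X)}{D(\bar X)}=-\epsilon\nu$. Hence, for all $\Sigma$ in an open neighborhood of $\Sigma_\epsilon$, every global minimizer $X\in\mathcal X$ satisfies
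\[
|\ip{\nabla f_\Sigma(X)}{D(X)}|\ge\epsilon\nu/2.
\]
Let $\zeta\in\partial h(X)-\partial g(X)$. In the constrained case $\zeta$ vanishes on $\Omega$. In the regularized case, at a position in $\Omega$ we have $\zeta_{aj}=0$ if $|X_{aj}|>1/\upsilon$, and $|\zeta_{aj}|\le\sigma\upsilon\le\sigma/|X_{aj}|$ otherwise. On $\mathcal X$, the entries in $\Omega$ are bounded away from zero and $D(X)$ is bounded. So $|\ip\zeta{D(X)}|\le C_2\epsilon^{3/2}$, with $C_2$ independent of $\epsilon$ and $\gamma$. Fix $\epsilon$ small enough that also $C_2\epsilon^{1/2}<\nu/2$. Then $\nabla f_\Sigma(X)+\zeta$ is never orthogonal to the tangent vector $D(X)$, and $X$ is not critical.
\end{proof}

\section{Conclusions}\label{sec:concl}
The equivalence proved in \cite{JXCL} for the sphere does not extend to all manifolds, and it fails for SPCA on an open set of data. What extends is a bound on the discrepancy. Generically, the number of stray entries is at most the codimension. On the Stiefel manifold, the largest possible number of rows with stray entries is $r^2/2+O(r)$, independently of $n$, and uniform exactness holds precisely for $r\le2$. For larger $r$, exactness of global minimizers is recovered by leaving $r$ rows unpenalized, and any feasible point can be rounded at the cost of $r^2$ additional nonzeros.

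Two questions are not settled here. Our bounds on the worst-case number of stray \emph{entries} on $\St$ leave a gap between the orders $r^2$ and $r^3$. We also do not determine the smallest $r\in\{3,4,5,6\}$ for which a fixed SPCA instance admits no exact penalty parameter.

\end{document}
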